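# THE MINIMAL NUMBER OF EXTREME POINTS OF A CENTRALLY SYMMETRIC 2-MONOTONE NEIGHBOURHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighbourhood of a probability measure is easy to work with when it is 2-monotone and has few extreme points. Montes, Miranda and Destercke showed that small total variation balls on an $n$-element space are 2-monotone and have $n(n-1)$ extreme points. We determine how far this number can be lowered. Consider a ball of a norm that lies in the interior of the probability simplex and is the credal set of a 2-monotone lower probability. For $n\ge 9$ it has at least $n(n-1)$ extreme points, with equality only for multiples of the total variation distance. For $n=2,\dots,8$ the exact minima are $2,4,6,12,18,36,54$, and they are attained by a variant of the Kolmogorov distance. The same lower bounds hold for the 2-monotone balls of any distance that is locally bi-Lipschitz equivalent to the total variation, at almost every centre and for small radii.

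**Keywords:** Neighbourhood models, total variation distance, 2-monotonicity, extreme points, symmetric submodular functions, linear extensions.

## 1. Introduction and reminders

Let $\mathcal X=\{x_1,\dots,x_n\}$ with $n\ge2$. We write $\mathbb P(\mathcal X)$ for the set of probability measures on $\mathcal X$, and $\mathbb P^*(\mathcal X)$ for those with full support. A centre $P_0$, a distorting function $d$ and a radius $\delta>0$ determine the neighbourhood

$$B_d^\delta(P_0)=\{P\in\mathbb P(\mathcal X)\mid d(P,P_0)\le\delta\}.$$

Montes, Miranda and Destercke [12, 13] compare such models under the standing assumption $B_d^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$. Two of their criteria concern us here:

- *2-monotonicity.* A lower probability $\underline P$ is 2-monotone if $\underline P(A\cup B)+\underline P(A\cap B)\ge\underline P(A)+\underline P(B)$ for all events $A,B$. We call a set of probabilities *2-monotone* when it equals the credal set $\{P\mid P\ge\underline P\}$ of such a $\underline P$. Its lower prevision is then a Choquet integral.
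- *Complexity*, measured by the number of extreme points.

Among the distances whose extreme points they count, the total variation $d_{TV}(P,Q)=\max_A|P(A)-Q(A)|$ is the only one with a polynomial count. Its balls are 2-monotone and have $n(n-1)$ extreme points [13, Props. 4 and 5]. The linear vacuous model has only $n$, but its distorting function is not symmetric. This raises the question of whether another distance can keep 2-monotonicity with fewer extreme points than $d_{TV}$.

To state the answer, put

$$\nu(n)=\begin{cases}2\cdot3^{(n-2)/2}&\text{if } n\text{ is even},\\ 4\cdot3^{(n-3)/2}&\text{if } n\text{ is odd},\end{cases}\qquad\quad \mu(n)=\begin{cases}\nu(n)&\text{if } n\le8,\\ n(n-1)&\text{if } n\ge9.\end{cases}$$

We prove that $\mu(n)$ is the minimal number of extreme points of a centrally symmetric 2-monotone credal set of dimension $n-1$. For $n\ge9$, the total variation balls are the only minimisers. For $3\le n\le8$, they are not minimisers at all.

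Earlier counts for credal sets are mostly upper bounds or formulas for particular families. Examples are the bound $n!$ for coherent lower probabilities [18], and the results for necessity measures [16], p-boxes [11] and vertical barrier models [9]. The comparison in [13] has since been extended to the Euclidean distance and the Kullback-Leibler divergence [10].

As for lower bounds, the dimension alone forces $2(n-1)$ extreme points on a centrally symmetric set. The closest result we know is due to Dinolt [4] and Murty [14]: a connected matroid of rank $r$ on $n$ elements has at least $r(n-r)+1$ bases. This gives $n^2/4+1$ in the centrally symmetric case, but it only covers homothetic copies of matroid polytopes.

Section 2 translates the problem into one about set functions. Section 3 constructs the optimal models on small spaces, and Section 4 gives the lower bound. Section 5 compares the models and examines the hypotheses, and Section 6 concludes. The proofs are gathered in Appendix A.

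## 2. Symmetric neighbourhoods and tax functions

For a vector $v$ we write $v(A)=\sum_{x\in A}v_x$. A function $h$ on the subsets of a finite set $S$ is *submodular* if $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$ for all $A,B\subseteq S$. When $h(\emptyset)=0$, its *base polytope* is

$$C(h)=\{v\in\mathbb R^S\mid v(S)=h(S),\ v(A)\le h(A)\ \ \forall A\subseteq S\}.$$

In [13, Sec. 2.1], the radius of a total variation ball is interpreted as a tax on betting. We let this tax depend on the event.

**Definition 1.** *A* tax function *on $\mathcal X$ is a submodular function $g$ such that $g(\emptyset)=g(\mathcal X)=0$ and $g(A)=g(A^c)>0$ for every $A\ne\emptyset,\mathcal X$. It is* flat *if it is constant on these non-trivial events. We denote by $N(g)$ the number of extreme points of $C(g)$.*

The polytope $C(g)$ has dimension $n-1$ and satisfies $C(g)=-C(g)$. In particular, $N(g)$ is even.

**Proposition 1.** *Let $\mathcal M\subseteq\mathbb P(\mathcal X)$ be a convex set of dimension $n-1$ that is symmetric about $P_0$. Then $\mathcal M$ is 2-monotone if and only if $\mathcal M=P_0+C(g)$ for a tax function $g$.*

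This applies to every ball $B_d^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$ of a distance $d(P,Q)=\|P-Q\|$ induced by a norm. The flat tax functions correspond to the total variation balls.

## 3. Distortion model based on a variant of the Kolmogorov distance

The Kolmogorov distance compares two probabilities on the cumulative events $\{x_1,\dots,x_l\}$. We keep every second cumulative event and add singletons.

**Definition 2.** *Let $\mathcal A_n$ consist of the events $\{x_1,\dots,x_l\}$ with $l<n$ odd, and of all the singletons, except that $\{x_{n-1}\}$ is left out when $n$ is odd. We define*

$$d_*(P,Q)=\max_{A\in\mathcal A_n}|P(A)-Q(A)|.$$

**Proposition 2.** *The distance $d_*$ is induced by a norm. Every ball $B_{d_*}^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$ is 2-monotone and has $\nu(n)$ extreme points.*

For even $n$, these balls are homothetic to polytopes of lattice path matroids, a class introduced in [3].

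**Example 1.** *For $n=4$ we have $d_*(P,Q)=\max_x|P(\{x\})-Q(\{x\})|$. The ball is an octahedron, whose six extreme points add $\delta$ to two masses and subtract $\delta$ from the other two. The total variation ball has twelve extreme points.* ♦

## 4. Lower bound on the number of extreme points

### 4.1. Three types of tax function

Fix a tax function $g$. A set $S\subsetneq\mathcal X$ is *disconnected* if it splits into non-empty sets $A,A'$ with $g(S)=g(A)+g(A')$. Otherwise it is *connected*. Every non-empty $S\subsetneq\mathcal X$ has a unique partition into connected sets $S_1,\dots,S_c$ with $g(S)=\sum_kg(S_k)$, called its *components*.

**Definition 3.** *A tax function is of* type I *if $\mathcal X\setminus\{z\}$ is disconnected for some $z$. It is of* type II *if it is not of type I and $\mathcal X\setminus\{i,j\}$ is disconnected for some $i\ne j$. Otherwise it is of* type III.

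Flat tax functions are of type III. For this type we bound the proportion of the permutations of $\mathcal X$ that can generate the same extreme point.

**Proposition 3.** *Let $g$ be of type III. For $n=5,6,7$ we have $N(g)\ge14,20,36$, respectively. For every other $n$ we have $N(g)\ge n(n-1)$. If $n\ge9$ and equality holds, then $g$ is flat.*

The other two types are reduced to smaller spaces. For $\emptyset\ne S\subsetneq\mathcal X$, let $g_S$ be the tax function on $|S|+1$ points obtained by merging $\mathcal X\setminus S$ into a single point. Put $N_S=N(g_S)$. Let $f_S$ be the number of extreme points of $C(g|_S)$, where $g|_S$ is the restriction of $g$ to the subsets of $S$.

**Proposition 4.** *Let $g$ be of type II, and let $W=\mathcal X\setminus\{i,j\}$ have components $S_1,\dots,S_c$, with $c\ge2$.*

(a) *No $g_{S_k}$ is of type I, and $N(g)\ge N_W=\prod_kN_{S_k}$.*

(b) *If some component is a singleton, then $N(g)\ge\prod_kN_{S_k}+2^{c-1}\prod_kf_{S_k}$.*

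(c) *If the components have sizes $(1,1,1)$, then $N(g)\ge14$. If they have sizes $(3,3)$, then $N(g)\ge54$.*

### 4.2. Distances induced by a norm

An induction based on these two propositions gives the main result.

**Theorem 5.** *Every tax function $g$ on $n$ points satisfies $N(g)\ge\mu(n)$, and this bound is attained for every $n\ge2$. For $n\ge9$ it is attained exactly by the flat tax functions.*

By Proposition 1, this has the following meaning for neighbourhood models.

**Corollary 6.** *Let $d$ be induced by a norm, and let $B_d^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$ be 2-monotone. Then this ball has at least $\mu(n)$ extreme points. For $n\le8$, equality holds for $d_*$. For $n\ge9$, it holds if and only if $d$ is a positive multiple of $d_{TV}$.*

### 4.3. Other distances

The balls of a general distance need not be centrally symmetric. Under a mild regularity condition, however, they become so as the radius tends to zero, and the bound carries over.

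**Theorem 7.** *Let $\Omega\subseteq\mathbb P^*(\mathcal X)$ be relatively open. Assume that the restriction of $d$ to $\Omega$ is a distance satisfying $c_1d_{TV}\le d\le c_2d_{TV}$ for some $c_1,c_2>0$. Then, for Lebesgue almost every $P_0\in\Omega$:*

(a) *There is $\delta_0>0$ such that every 2-monotone ball $B_d^\delta(P_0)$ with $\delta<\delta_0$ has at least $\mu(n)$ extreme points.*

(b) *If $n\ge9$ and there are arbitrarily small $\delta$ for which $B_d^\delta(P_0)$ is 2-monotone with $n(n-1)$ extreme points, then $d(P,P_0)/d_{TV}(P,P_0)$ has a positive limit as $P\to P_0$.*

## 5. Comparative analysis of the distortion models

### 5.1. Complexity

Table 1 compares three 2-monotone models with the optimum.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| Kolmogorov | **4** | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |
| $d_*$ | **4** | **6** | **12** | **18** | **36** | **54** | 108 | 162 | 324 |
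| Total variation | 6 | 12 | 20 | 30 | 42 | 56 | **72** | **90** | **110** |

TABLE 1. Number of extreme points of balls included in $\mathbb P^*(\mathcal X)$. The minimum $\mu(n)$ is in bold.

A Kolmogorov ball included in $\mathbb P^*(\mathcal X)$ is a cube in the coordinates of the distribution function, so it has $2^{n-1}$ extreme points. The larger Pell numbers of [13, Prop. 9] are obtained there with a uniform $P_0$ and $\delta>\frac1{2n}$, for which the ball meets the boundary of the simplex.

### 5.2. Role of the hypotheses

Symmetry cannot be dropped, because the linear vacuous model has $n$ extreme points. Some restriction on the radius is also needed, because a large ball is the whole simplex.

Our notion of 2-monotonicity asks for two things: the lower probability is 2-monotone, and it determines the ball. Neither suffices alone. In both examples below the ball is included in $\mathbb P^*(\mathcal X)$, and $e_x$ denotes a unit vector.

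**Example 2.** *Let $d(P,Q)=\sum_{l<n}|P(\{x_l\})-Q(\{x_l\})|$. The ball has the $2(n-1)$ extreme points $P_0\pm\delta(e_{x_l}-e_{x_n})$. Its lower probability is $P_0(A)-\delta$ on non-trivial events, and is therefore 2-monotone.* ♦

**Example 3.** *Let $n\ge4$ be even and $d(P,Q)=\max_{|A|=n/2}|P(A)-Q(A)|$. This ball is determined by its lower probability. In the hyperplane $v(\mathcal X)=0$, the polar of the convex hull of the vectors $\pm(e_x-\frac1n\mathbf 1)$ is the section of $[-1,1]^n$. The extreme points of that section are the vectors $I_A-I_{A^c}$ with $|A|=n/2$. Hence the ball is the convex hull of the $2n$ points $P_0\pm2\delta(e_x-\frac1n\mathbf 1)$.* ♦

## 6. Synthesis and conclusions

Among norms with 2-monotone balls inside the simplex, the count $n(n-1)$ of [13] can be improved precisely when $3\le n\le8$. From nine outcomes on, it characterises the total variation distance up to scale. Within this class, the quadratic complexity of the total variation model is therefore unavoidable.

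We have not classified the minimisers for $n\le8$, nor found the second smallest number of extreme points for large $n$. We also do not know whether an analogue of Theorem 7(a) holds for distances that are merely continuous.

## Appendix A. Proofs

We abbreviate $A\cup\{x\}$ to $A+x$, and $g(\{x\})$ to $g(x)$. We use four standard facts about a submodular function $h$ on $S$ with $h(\emptyset)=0$.

- **(F1)** [5, 17] An ordering of $S$ defines a *greedy vector* by $v_x=h(A_x+x)-h(A_x)$, where $A_x$ is the set of elements listed before $x$. The greedy vectors are exactly the extreme points of $C(h)$. In particular, $\max_{v\in C(h)}v(A)=h(A)$.
- **(F2)** [2, 15] For an extreme point $v$, call $A$ *tight* if $v(A)=h(A)$. The tight sets are the down-sets of a partial order $\Pi_v$ on $S$. An ordering has greedy vector $v$ if and only if it is a linear extension of $\Pi_v$.
- **(F3)** [5] Let $S_1,\dots,S_c$ be the components of $S$ with respect to $h$. Their unions are exactly the sets $A$ with $h(A)+h(S\setminus A)=h(S)$. Moreover, $h(A)=\sum_kh(A\cap S_k)$ for all $A\subseteq S$, and $\dim C(h)=|S|-c$.
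- **(F4)** [1, Sec. 12; 15] A polytope whose edges are all parallel to vectors $e_x-e_y$ is the base polytope of a submodular function.

Let $g$ be a tax function and $\emptyset\ne S\subsetneq\mathcal X$. Dropping the merged coordinate identifies $C(g_S)$ with

$$D_S=\{u\in\mathbb R^S\mid |u(A)|\le g(A)\ \ \forall A\subseteq S\}.$$

This polytope is the projection of $C(g)$ on $\mathbb R^S$. Indeed, it contains the projection, and each greedy vector of $g_S$ comes from an ordering of $\mathcal X$ that lists $\mathcal X\setminus S$ consecutively. So above each extreme point of $D_S$ there is an extreme point of $C(g)$.

Listing $S$ first, in a suitable order, produces on $S$ any chosen extreme point of $C(g|_S)$. Listing it last produces any chosen extreme point of $-C(g|_S)$. These two polytopes are the faces $u(S)=\pm g(S)$ of $D_S$. In particular, each of the faces $v_z=\pm g(z)$ of $C(g)$ has $f_{\mathcal X\setminus\{z\}}$ extreme points.

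Finally, (F3) gives

$$f_S\ge|S|\quad\text{if $S$ is connected,}\tag{1}$$

$$D_S=D_A\times D_{A'}\quad\text{if $S=A\sqcup A'$ and $g(S)=g(A)+g(A')$.}\tag{2}$$

**Proof of Proposition 1.** Let $\mathcal M$ be the credal set of a 2-monotone $\underline P$. Then $g=P_0-\underline P$ is submodular and vanishes on $\emptyset$ and $\mathcal X$, and $\mathcal M=P_0-C(g)$. By symmetry, $C(g)=-C(g)$, so (F1) gives $g(A)=g(A^c)$. If $g(A)=0$, then $v(A)$ vanishes on $C(g)$. Since $\dim C(g)=n-1$, this forces $A\in\{\emptyset,\mathcal X\}$.

Conversely, $P_0+C(g)=P_0-C(g)$ is the credal set of its lower envelope $P_0-g$, which is 2-monotone. □

**Proof of Proposition 2.** Let $K_n=\{v\mid v(\mathcal X)=0,\ |v(A)|\le1\ \forall A\in\mathcal A_n\}$. At most one singleton is missing from $\mathcal A_n$, so $K_n$ is bounded. Thus $d_*$ is induced by a norm, and the ball is $P_0+\delta K_n$.

The direction of an edge of $K_n$ is the solution space of a system $v(A)=0$, $A\in\mathcal F$, where $\mathcal X\in\mathcal F\subseteq\mathcal A_n\cup\{\mathcal X\}$. Any two members of $\mathcal F$ are nested or disjoint. Removing from each member those properly included in it therefore gives a partition of $\mathcal X$, once empty sets are discarded. The system says that $v$ sums to zero on each block.

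As the solution space is a line, one block is a pair and the others are singletons. The edge is thus parallel to some $e_x-e_y$. By (F4), $K_n=C(g)$ for a submodular $g$. This is a tax function because $K_n$ is the unit ball of a norm, and Proposition 1 shows that the ball is 2-monotone.

Let $n$ be even. In the variables $(v_x+1)/2$, the constraints have integer right-hand sides and a matrix with consecutive ones in each row, which is totally unimodular. Hence the extreme points of $K_n$ are exactly its points in $\{-1,1\}^n$. To count them, note that:

- there are two choices for $v_{x_1}$;
- from a partial sum $\pm1$, three choices of the next two coordinates lead again to a partial sum $\pm1$;
- the last coordinate is forced.

This gives $2\cdot3^{(n-2)/2}$ points.

If $n$ is odd, the map $v\mapsto\big((v_{x_1},\dots,v_{x_{n-2}},v_{x_{n-1}}+v_{x_n}),v_{x_n}\big)$ is a linear bijection from $K_n$ onto $K_{n-1}\times[-1,1]$. So $K_n$ has $2\nu(n-1)=\nu(n)$ extreme points. □

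For a poset $\Pi$ with $r$ elements, let $e(\Pi)$ be its number of linear extensions and let $\rho(\Pi)=e(\Pi)/r!$. Equivalently, $\rho(\Pi)$ is the probability that independent uniform labels $U_x\in[0,1]$ respect the order. A poset is *connected* if its comparability graph is.

Part (a) of the next lemma is known; see for instance [8]. The proof of (b) uses a compression in the manner of Kelmans [6].

**Lemma 8.** *Let $\Pi$ be a poset with $r$ elements.*

(a) *If $\Pi$ is connected, then $e(\Pi)\le(r-1)!$.*

(b) *If $\Pi$ is connected and has $b<r$ maximal elements, then $\rho(\Pi)<\frac1{b(r-b)}$.*

(c) *If each element is minimal or maximal, and is comparable with at least three others, then $r\ge6$ and $\rho(\Pi)\le1/\binom r3$.*

*Proof.* (a) If two cyclic shifts $(A,A')$ and $(A',A)$ of an ordering were both linear extensions, there would be no relation between $A$ and $A'$. So at most one of the $r$ shifts is a linear extension.

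(b) Keep only the relations $p\prec x$ with $x$ maximal. The poset remains connected, and $\rho$ does not decrease. For a non-maximal $p$, let $\Gamma(p)$ be the set of elements above it. Then

$$\rho=E\Big(\prod_p\min_{x\in\Gamma(p)}U_x\Big).$$

If $\Gamma(p)$ and $\Gamma(q)$ intersect, replace them by their union and their intersection, respectively. This preserves connectedness and does not decrease the product.

Fix $p$. As long as some maximal element lies outside $\Gamma(p)$, connectedness provides a $q$ for which this operation enlarges $\Gamma(p)$. We may therefore assume that $p$ is below all the maximal elements. Now fix a maximal $x$, and apply the dual operation to $x$ and each other maximal element. Afterwards $x$ is above all the non-maximal elements, and $p$ is still below all the maximal ones.

In an order-preserving labelling, $U_p$ is smaller than the labels of the $b-1$ maximal elements other than $x$. Also, $U_x$ is larger than the labels of the $r-b-1$ non-maximal elements other than $p$. These two events are independent and have probabilities $1/b$ and $1/(r-b)$. The further condition $U_p<U_x$ makes the bound strict.

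(c) There are $a\ge3$ minimal and $b\ge3$ maximal elements, with $a+b=r$. Fix an ordering of the minimal elements. Let $T_k$ consist of the last $k$ of them, together with everything above those $k$.

A labelling respects both $\Pi$ and this ordering exactly when, for each $k$, the first of these $k$ elements has the least label in $T_k$. Conditioning successively for $k=a,\dots,1$ shows that this has probability $\prod_k|T_k|^{-1}$.

We have $|T_k|\ge k+3$ for all $k$. For $k\ge a-2$ we have $|T_k|=k+b$, since each maximal element has at least three predecessors. Summing over the $a!$ orderings,

$$\rho(\Pi)\le a!\cdot\frac{3!}{a!}\cdot\frac1{(r-2)(r-1)r}=\binom r3^{-1}.\qquad\square$$

Call a poset a *diamond* if it has a least and a greatest element, and its other elements are pairwise incomparable.

**Lemma 9.** *Let $\Pi$ be a connected poset with $n\ge3$ elements that remains connected after deleting any down-set or any up-set with at most two elements. Let $m$ be the number of elements that are neither minimal nor maximal.*

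(a) *If $m=0$, then $n\ge6$ and $\rho(\Pi)\le1/\binom n3$.*

(b) *If $m\ge1$ and $n\ne5,7$, then $\rho(\Pi)\le\frac1{n(n-1)}$, with equality only for a diamond.*

(c) *If $m\ge1$, then $\rho(\Pi)<\frac3{40}$ for $n=5$, and $\rho(\Pi)<\frac1{36}$ for $n=7$.*

*Proof.* Let $\Pi$ have $a$ minimal and $b$ maximal elements. By duality we may assume $a\le b$.

Suppose first that $a=1$. Deleting the least element leaves a connected poset with at least two elements. Its $k$ minimal elements are thus not maximal, so $1\le k\le m\le n-2$. Deleting one of them as well leaves a connected poset, and Lemma 8(a) gives

$$e(\Pi)\le k\,(n-3)!\le(n-2)!.$$

Equality forces $k=n-2$, and then $\Pi$ is a diamond. This proves all the claims when $a=1$.

From now on $a\ge2$. Suppose $m=0$. If a minimal element had at most two successors, deleting them would isolate it. The dual statement holds for maximal elements. So Lemma 8(c) gives (a).

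Suppose $m\ge1$. A linear extension begins either with two minimal elements, or with a minimal element $p$ followed by an element whose only predecessor is $p$. An element of the latter kind is not maximal, since deleting $p$ would then isolate it. There are therefore at most $a(a-1)+m$ possible initial pairs. Deleting such a pair leaves a connected poset with $b$ maximal elements and $a+m-2$ others. By Lemma 8(b),

$$n(n-1)\rho(\Pi)<\frac{a(a-1)+m}{b(a+m-2)}.\tag{3}$$

If $m\ge2$, the right-hand side is at most 1, because $b\ge a$ and $(a-1)(m-1)\ge1$. If $m=1$ and $b>a$, it is at most $(a^2-a+1)/(a^2-1)\le1$.

There remains the case $m=1$, $b=a$, where $n=2a+1$. For $a=2,3$, Equation (3) gives (c). So assume $n\ge9$, and let $z$ be the element that is neither minimal nor maximal.

If $z$ has at least two predecessors, the term $m$ can be omitted from the numerator in (3), and the right-hand side becomes 1. The dual argument applies if $z$ has at least two successors.

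Otherwise, the only relations involving $z$ are $p\prec z\prec x$, for one $p$ and one $x$. Suppose that a minimal element $q$ lay below at most two maximal elements. Deleting these would separate $\{q\}$, or $\{p,z\}$ if $q=p$, from the other minimal elements. Together with the dual argument, this shows that Lemma 8(c) applies to $\Pi\setminus\{z\}$. Hence $e(\Pi\setminus\{z\})\le6(n-4)!$.

The element $z$ can be inserted in each of these linear extensions in at most $n-2$ ways. The number is smaller when $p$ is not first, which happens for some of them. Thus

$$e(\Pi)<6(n-2)(n-4)!\le(n-2)!,$$

because $n\ge9$. □

**Proof of Proposition 3.** The case $n=2$ is trivial, so let $n\ge3$. Let $v$ be an extreme point of $C(g)$, and let $S$ be a down-set of $\Pi_v$. If $S$ splits into non-empty sets $A,A'$ with no relation between them, then $A$, $A'$ and $S$ are tight, so $g(S)=g(A)+g(A')$. The same holds when $S$ is an up-set, since $v=-g$ on up-sets.

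This equality is impossible for $S=\mathcal X$, and also for $|S|\ge n-2$ because $g$ is of type III. Hence Lemma 9 applies to every $\Pi_v$. By (F2),

$$\sum_v\rho(\Pi_v)=1.\tag{4}$$

Since $\binom n3\ge n(n-1)$ for $n\ge8$, we obtain $N(g)\ge n(n-1)$ for $n\ne5,6,7$. For $n=5,6,7$ we obtain $N(g)>40/3$, $N(g)\ge20$ and $N(g)\ge35$, respectively. The stated bounds follow because $N(g)$ is even.

Suppose $n\ge9$ and $N(g)=n(n-1)$. As $\binom n3>n(n-1)$, every $\Pi_v$ is a diamond. So a greedy vector depends only on the first and last elements of the ordering.

Fix $x$, and consider the increment $g(A+x)-g(A)$ for $\emptyset\ne A\subsetneq\mathcal X\setminus\{x\}$. It takes the same value on two such sets $A\subseteq A'$, as we see by choosing a first element in $A$ and a last element outside $A'+x$. Any two such sets are linked by a sequence of inclusions, so the increment does not depend on $A$. On the other hand, it changes sign when $A$ is replaced by $\mathcal X\setminus(A+x)$. It is therefore zero, and $g$ is flat. □

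**Proof of Proposition 4.** (a) Deleting the merged point of $g_{S_k}$ leaves $S_k$, which is connected. If deleting some $z\in S_k$ left a disconnected set for $g_{S_k}$, then $\mathcal X\setminus\{z\}$ would be disconnected for $g$. So $g_{S_k}$ is not of type I. The bound follows by projecting on $D_W$ and using (2).

For the other parts, put $f=\prod_kf_{S_k}$. For $K\subseteq\{1,\dots,c\}$, put $S_K=\bigcup_{k\in K}S_k$ and

$$\begin{aligned}\psi(K)&=g(S_K+i)+g(S_K+j)-g(S_K)-g(S_K+i+j)\\&=g(S_K+i)+g(S_K+j)-g(W).\end{aligned}$$

The second equality uses $g(S_K+i+j)=g(W\setminus S_K)$. The first expression shows that $\psi\ge0$. The second shows that $\psi$ is submodular and invariant under complementation.

Consequently, $\mathcal Z=\{K\mid\psi(K)=0\}$ is closed under unions, intersections and complements. Either $\mathcal Z$ contains every $K$, or $|\mathcal Z|\le2^{c-1}$.

Say that a vector $v$ has *pattern* $K$ if $v(S_k)=g(S_k)$ for $k\in K$ and $v(S_k)=-g(S_k)$ for $k\notin K$. We prove two claims.

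*Claim A. The polytope $D_W$ has $f$ extreme points with pattern $K$. If $K\notin\mathcal Z$, at least two extreme points of $C(g)$ lie above each of them.*

The first assertion follows from (2). Any such point is obtained on $W$ from both orderings $(S_K,i,j,W\setminus S_K)$ and $(S_K,j,i,W\setminus S_K)$, with suitable orders inside the two outer blocks. The two greedy vectors differ by $\psi(K)$ in coordinate $i$.

*Claim B. If $\{k\}\in\mathcal Z$, then $C(g)$ has at least $2^cf/f_{S_k}$ extreme points $v$ with $|v(S_k)|<g(S_k)$ and $|v(S_l)|=g(S_l)$ for all $l\ne k$.*

Put $Y=S_k$ and $R=W\setminus Y$. Since $\emptyset\in\mathcal Z$ as well, we can define

$$t=g(Y+i)-g(i)=g(j)-g(Y+j).$$

By submodularity, $\Delta(A)=g(A\cup Y)-g(A)$ is non-increasing on the subsets of $\mathcal X\setminus Y$. By symmetry of $g$,

$$\Delta(\{i\})=\Delta(R+i)=t,\qquad\Delta(\{j\})=\Delta(R+j)=-t.$$

Hence $\Delta(A+i)=t$ and $\Delta(A+j)=-t$ for every $A\subseteq R$. As $\mathcal X\setminus\{j\}$ and $\mathcal X\setminus\{i\}$ are connected, both $\Delta(R+i)$ and $\Delta(R+j)$ are smaller than $g(Y)$. Thus $|t|<g(Y)$.

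For $K\not\ni k$, consider the orderings $(S_K,i,Y,j,R\setminus S_K)$ and $(S_K,j,Y,i,R\setminus S_K)$. Their greedy vectors satisfy $v(Y)=\pm t$. Varying $K$ and the orders inside the outer blocks gives $2^{c-1}f/f_Y$ different restrictions to $R$.

For each of these restrictions, the two orderings give different vectors. Otherwise, intersecting tight sets would show that $S_K$ and $S_K\cup Y$ are both tight, whence $v(Y)=g(Y)$. This proves Claim B.

(b) Let $S_k$ be a singleton. If $\{k\}\notin\mathcal Z$, then $|\mathcal Z|\le2^{c-1}$, and Claim A gives $N(g)\ge N_W+2^{c-1}f$. If $\{k\}\in\mathcal Z$, the points of Claim B do not project on extreme points of $D_W$, so

$$N(g)\ge N_W+2^cf.\tag{5}$$

(c) For the sizes $(1,1,1)$ we have $N_W=8$ and $f=1$. If $\mathcal Z$ contains a singleton, Equation (5) gives $N(g)\ge16$. Otherwise $|\mathcal Z|\le2$, and Claim A gives $N(g)\ge8+6$.

For the sizes $(3,3)$, Equation (1) gives $f_{S_1},f_{S_2}\ge3$. If $|\mathcal Z|\le2$, Claim A gives at least $6f\ge54$ extreme points. Otherwise $\mathcal Z$ contains both singletons. There are then at least $4f\ge36$ extreme points with a pattern, and Claim B gives two further disjoint families of at least 12 points each. □

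**Proof of Theorem 5.** The bound is attained for $n\le8$ by Proposition 2. For $n\ge9$ it is attained by the flat tax functions, whose greedy vectors are the $n(n-1)$ vectors $\delta(e_x-e_y)$.

For the lower bound we need the inequality

$$\mu(r)\mu(s)\ge2\mu(r+s-2)\qquad(2\le r\le s).\tag{6}$$

For $r\le8$, it follows by iterating $\mu(k+2)\le3\mu(k)$ and $\mu(k+1)\le2\mu(k)$, which hold for all $k\ge2$. For $r\ge9$, it follows from $2\mu(r+s-2)<8s(s-1)$.

We prove the theorem by induction on $n$, together with the following refinements for tax functions that are not of type I:

$$N(g)\ge6\ \text{ if }n=3,\qquad N(g)\ge14\ \text{ if }n=5,\tag{7}$$

$$N(g)+f_{\mathcal X\setminus\{z\}}\ge27\quad\text{for every $z$, if }n=6.\tag{8}$$

Steps 1 to 3 give the theorem and (7). Step 4 gives (8), which is only used when $n=8$.

*Step 1: type I.* By (2), $C(g)$ is linearly isomorphic to the product of the base polytopes of two tax functions. These are defined on $r,s\ge2$ points, with $r+s=n+1$. The induction hypothesis and (6) give

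$$N(g)\ge2\mu(n-1).\tag{9}$$

This is at least $\mu(n)$, and it is strictly larger when $n\ge9$.

*Step 2: type III.* This is Proposition 3, which includes the initial case $n=2$.

*Step 3: type II.* Here $n\ge4$. Take $W$ as in Proposition 4. The tax function $g_W$ is of type I on $n-1$ points, so (9) gives $N(g)\ge N_W\ge2\mu(n-2)$. For $n=10$ this is $108>90$. For $n\ge11$ it is $2(n-2)(n-3)>n(n-1)$.

Let $n\le9$. By Proposition 4(a) and the induction hypothesis, including (7), a component $S$ of size $1,2,3,4,5$ satisfies

$$N_S\ge2,\ 6,\ 6,\ 14,\ 18,$$

respectively. It also satisfies $f_S\ge|S|$, by (1).

If $n=9$ and some component is a singleton, Proposition 4(b) gives $N(g)>N_W\ge2\mu(7)=72$. Otherwise the sizes are $(5,2)$, $(4,3)$ or $(3,2,2)$, and $N_W$ is at least $108$, $84$ or $216$.

For $n\le8$, Proposition 4 gives the following bounds. Exponents denote repeated sizes.

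| $n$ | Sizes of the components, and lower bound on $N(g)$ |
|---|---|
| 4 | $(1^2)$: 6 |
| 5 | $(1^3)$: 14; $(2,1)$: 16 |
| 6 | $(1^4)$: 24; $(2,1^2)$: 32; $(2^2)$: 36; $(3,1)$: 18 |
| 7 | $(1^5)$: 48; $(2,1^3)$: 64; $(2^2,1)$: 88; $(3,1^2)$: 36; $(3,2)$: 36; $(4,1)$: 36 |
| 8 | $(1^6)$: 96; $(2,1^4)$: 128; $(2^2,1^2)$: 176; $(2^3)$: 216; $(3,1^3)$: 72; $(3,2,1)$: 96; $(3^2)$: 54; $(4,1^2)$: 72; $(4,2)$: 84; $(5,1)$: 54 |

The entries $(1^3)$ and $(3^2)$ come from part (c). The other entries come from part (b) if there is a singleton, and from part (a) if not. For $(5,1)$, part (b) reads $N(g)\ge2(N_S+f_S)$ with $|S|=5$, and we apply (8) to $g_S$, taking for $z$ the merged point. Every entry is at least $\mu(n)$, and the row $n=5$ gives (7).

*Step 4: proof of (8).* Let $n=6$ and let $g$ not be of type I. By (1), $f_{\mathcal X\setminus\{z\}}\ge5$. Since $N(g)$ is even, we may assume $N(g)\le20$.

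If $g$ is of type III, Equation (4) and Lemma 9 force $N(g)=20$ and $m=0$ for every $\Pi_v$. Then $z$ is minimal or maximal in every $\Pi_v$, so $v_z=\pm g(z)$. Hence $f_{\mathcal X\setminus\{z\}}=10$, and (8) holds.

If $g$ is of type II, the table shows that $W=\mathcal X\setminus\{i,j\}$ has two components $S$ and $\{y\}$, with $|S|=3$. Proposition 4(b) forces $N_S=6$.

The two faces $u(S)=\pm g(S)$ of $D_S$ have at least three extreme points each, so together they contain all six. As $g_S$ is not of type I, the same is true of the two faces $u_x=\pm g(x)$, for each $x\in S$. Let $V$ be the set of extreme points of $C(g)$ that project on extreme points of $D_W$. Then $V=-V$, and every $v\in V$ satisfies

$$|v(S)|=g(S),\qquad|v_x|=g(x)\quad\forall x\in W.$$

If $\mathcal Z$ contained every $K$, Equation (5) would give $N(g)\ge24$. So $|\mathcal Z|\le2$, and Claim A gives $|V|\ge18$. For $z\in W$ we deduce $f_{\mathcal X\setminus\{z\}}\ge9$, which proves (8).

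It remains to treat $z=j$, the case $z=i$ being the same. Let $F$ be the face $v_j=-g(j)$ of $C(g)$, which is a copy of $C(g|_{\mathcal X\setminus\{j\}})$.

The orderings $(S,y,i,j)$ and $(S,i,y,j)$ each give three extreme points of $F$ with $v(S)=g(S)$. These six points are distinct. Indeed, the first three have $v_y=g(y)$, while the other three have $v_y<g(y)$ because $\mathcal X\setminus\{j\}$ is connected.

By the same connectedness and (F3), $v(S)$ is not constant on $F$. So $F$ has an extreme point $w$ with $w(S)<g(S)$. There are two possibilities:

- If $w(S)>-g(S)$, then $\pm w\notin V$. Thus $N(g)\ge20$ and $f_{\mathcal X\setminus\{j\}}\ge7$.
- If $w(S)=-g(S)$, then $\mathcal X\setminus S$ is tight, and $w$ comes from an ordering that lists $S$ last. Reordering $S$ gives three extreme points of $F$ with $v(S)=-g(S)$. Thus $N(g)\ge18$ and $f_{\mathcal X\setminus\{j\}}\ge9$.

In both cases (8) holds, and the induction is complete.

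For $n\ge9$, the inequalities in Steps 1 and 3 are strict. Equality therefore requires type III, and then $g$ is flat by Proposition 3. □

**Proof of Theorem 7.** We use Kirchheim's metric differentiation theorem [7, Thm. 2]: if $\phi$ is a Lipschitz map from $\mathbb R^k$ to a metric space with distance $d$, then for almost every $p$ there is a seminorm $s_p$ such that $d(\phi(q),\phi(p))=s_p(q-p)+o(|q-p|)$ as $q\to p$.

Apply it to the nearest-point projections from the affine hull of $\mathbb P(\mathcal X)$ onto countably many closed Euclidean balls in $\Omega$ whose interiors cover $\Omega$. For almost every $P_0\in\Omega$ we obtain a seminorm on $\{v\mid v(\mathcal X)=0\}$ with

$$d(P_0+v,P_0)=\|v\|+o(|v|).\tag{10}$$

It is a norm because $d\ge c_1d_{TV}$. Let $L$ be its unit ball.

Take any sequence $\delta_k\to0$ such that the balls $B_d^{\delta_k}(P_0)$ are 2-monotone. Put $L_k=(B_d^{\delta_k}(P_0)-P_0)/\delta_k$. Then $L_k=C(h_k)$ for the submodular function $h_k=(\overline P_k-P_0)/\delta_k$, where $\overline P_k$ is the upper probability of the ball.

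Fix $\varepsilon\in(0,1)$. By (10), for large $k$ the set $L_k$ includes $(1-\varepsilon)L$ and has no point of norm $1+\varepsilon$. Being convex, it is then included in $(1+\varepsilon)L$. Thus $L_k\to L$ in the Hausdorff distance.

By (F1), $h_k(A)\to g(A):=\max_{v\in L}v(A)$ for every $A$. So $g$ is a tax function. For each ordering, the greedy vector of $h_k$ tends to that of $g$, whence $L=C(g)$.

Two orderings with different greedy vectors for $g$ also have different greedy vectors for $h_k$ when $k$ is large. Therefore $L_k$ eventually has at least $N(g)\ge\mu(n)$ extreme points. As the sequence was arbitrary, this proves (a).

Under the hypothesis of (b), the same argument gives $N(g)\le n(n-1)$. By Theorem 5, $g$ is flat. The norm in (10) is then a positive multiple of the total variation norm, and (b) follows. □
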